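\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\diag}{\mathop{\mathrm{diag}}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Iterative diagonal estimation for SimRank\\ beyond the Monte Carlo rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives two algorithms with worst-case guarantees for the diagonal correction of SimRank, which solves a linear system $Fd=\one$.
Oseledets, Ovchinnikov and Katrutsa bounded the condition number of $F$ by $2(1+c)/(1-c)^2$, where $c$ is the decay factor.
We show that its exact worst-case value in the row-sum norm is $(1+c)/(1-c)$, and that one stationary iteration converges at rate $c$ on every graph.
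For fixed $c$ and any directed graph with $n$ vertices and size $m$, we then compute all entries of $d$ with additive error $\eps$ in $\OO(m)$ memory.
The deterministic algorithm needs $\OO(m/\eps)$ operations.
The randomized one succeeds with probability at least $1-1/n$ and needs $\OO(m\log n+m^{2/3}(n\log n)^{1/3}\eps^{-2/3})$ operations in expectation, against $\OO(n\eps^{-2}\log n)$ for the known sampling method.
We also obtain a randomized index of size $\OO(m\eps^{-2/3})$ that answers a single-pair query, with constant success probability, in expected time $\OO(\eps^{-2/3})$.
This query exponent is optimal among local indices.
\end{abstract}

\noindent\textbf{Keywords:} SimRank, Lyapunov equation, condition number, inexact Richardson iteration, random walks

\section{Introduction}
This paper is about computing the SimRank similarity \cite{JW} on an arbitrary directed graph with a prescribed additive error $\eps$.
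We write $n$ for the number of vertices, $m$ for the number of vertices plus edges, and $c\in(0,1)$ for the decay factor, which is fixed.

The SimRank matrix can be dense, but it is determined by the graph and a vector $d$ of length $n$, the diagonal correction \cite{MKK}.
Given $d$, any column of the matrix can be approximated in nearly linear time, so the difficult step is to find $d$.
Oseledets, Ovchinnikov and Katrutsa \cite{OOK} proposed to solve a linear system $Fd=\one$ by inexact GMRES, and bounded its condition number by $2(1+c)/(1-c)^2$.
Their operation count is linear in $n$ when the degrees are bounded, and the power of $1/\eps$ in it grows with the degree.
For general graphs, the best guarantee known to us that is subquadratic in $n$ is due to Tian and Xiao \cite{SLING}.
They estimate $d$ by sampling in time $\OO(n\eps^{-2}\log(n/\delta))$, with failure probability $\delta$.

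We keep the linear system of \cite{OOK} and lower the bound on its condition number to the sharp value $(1+c)/(1-c)$.
The proof shows that $F$ is the resolvent of a nonnegative matrix with row sums at most $c$.
This yields an iteration whose convergence in the maximum norm does not depend on the graph.
We then split a product with $F$ exactly into a sparse part and a small remainder, and either drop the remainder or sample it.
The main result, Theorem~\ref{th:main}, is that $d$ can be computed with error $\eps$ and $\OO(m)$ memory in time
\[
\OO\!\left(\frac m\eps\right)
\qquad\text{or}\qquad
\OO\!\left(m\log n+m^{2/3}\Bigl(\frac{n\log(n/\delta)}{\eps^2}\Bigr)^{1/3}\right).
\]
The first bound is deterministic. The second is an expected time, with failure probability at most $\delta$.
For graphs with $m=\OO(n)$, the cost per vertex is thus the cube root of the cost in \cite{SLING}, apart from an additive $\OO(\log n)$.
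The same splitting reduces the time of a single-pair query from the $\OO(1/\eps)$ of \cite{SLING} to an expected $\OO(\eps^{-2/3}\log(1/\delta))$.

\section{Problem statement}
Let $G=(V,E)$ be a directed graph with $V=\{1,\dots,n\}$, $n\ge2$, and put $m=n+|E|$.
Loops are allowed and parallel edges are not.
Let $I(u)$ be the set of in-neighbours of $u$.
Define $P_{uv}=1/|I(u)|$ for $v\in I(u)$ and $P_{uv}=0$ otherwise.
The matrix $P$ is nonnegative and has row sums at most $1$.
In the notation of \cite{OOK}, $W=\sqrt c\,P^\top$.

The SimRank matrix $S=(s(a,b))$ has unit diagonal and agrees with $cPSP^\top$ off the diagonal.
Hence $S=cPSP^\top+\diag(d)$ for some vector $d$.
For $x\in\mathbb R^n$ and $X=\diag(x)$, the unique solution of the Lyapunov equation $S(x)=cPS(x)P^\top+X$ is
\begin{equation}\label{eq:series}
S(x)=\sum_{t\ge0}c^tP^tX(P^t)^\top .
\end{equation}
Denote the diagonal of $S(x)$ by $Fx$. Since $S=S(d)$,
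\begin{equation}\label{eq:system}
Fd=\one,\qquad F_{uw}=\sum_{t\ge0}c^t\bigl((P^t)_{uw}\bigr)^2,
\end{equation}
where $\one$ is the vector of ones.

We use $\|\cdot\|$ for the maximum norm of a vector and for the induced row-sum norm of a matrix.
The largest modulus of an entry of a matrix $B$ is $\|B\|_{\max}$.
From $\|PBP^\top\|_{\max}\le\|B\|_{\max}$ we get
\begin{equation}\label{eq:stable}
\|S(x)-S\|_{\max}\le\frac{\|x-d\|}{1-c}.
\end{equation}
The problem is therefore to find $x$ with $\|x-d\|\le\eps$.

Throughout, $0<\eps<1$, $0<\delta\le1/2$, and
\[
\beta=\sqrt c,\qquad \kappa=\frac{1+c}{1-c},\qquad C=\frac{2\beta}{(1-\beta)(1-c)},\qquad \Lambda=\ln\frac{2n}\delta .
\]
Constants in $\OO(\cdot)$ and $\Omega(\cdot)$ depend only on $c$.
A memory cell holds one number. An arithmetic operation or a uniform random draw has unit cost.
We use the alias method \cite{Vose}: after $\OO(k)$ preparation, a distribution on $k$ outcomes can be sampled in $\OO(1)$ time.

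\section{Diagonal estimation method}
The method has three components: a description of $F^{-1}$, an iteration that converges in the maximum norm, and an approximate product with $F$.
We treat them in this order, combine them, and then turn to queries.

\subsection{Sharp estimate of the condition number}

\begin{theorem}\label{th:cond}
For every graph, $F=(I-M)^{-1}$ with $M\ge0$ entrywise and $\|M\|\le c$. Consequently
\[
\|F\|\,\|F^{-1}\|\le\frac{1+c}{1-c}.
\]
Equality holds for the directed cycle of any length $n\ge2$.
\end{theorem}

\begin{proof}
As in \cite{OOK}, we start from a Schur complement.
The matrix $Z=c\,P\otimes P$ is indexed by pairs of vertices, is nonnegative, and has row sums at most $c$.
Let block $1$ consist of the pairs $(u,u)$ and block $2$ of all other pairs.
By \eqref{eq:system}, $F$ is the $(1,1)$ block of $(I-Z)^{-1}$.
Since $\|Z_{22}\|\le c$, the matrix $I-Z_{22}$ has a nonnegative inverse.
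Block inversion gives $F^{-1}=I-M$, where
\[
M=Z_{11}+Z_{12}(I-Z_{22})^{-1}Z_{21}\ge0 .
\]
The inequality $Z_{21}\one+Z_{22}\one\le\one$ says that $Z_{21}\one\le(I-Z_{22})\one$.
Therefore $(I-Z_{22})^{-1}Z_{21}\one\le\one$, and
\[
M\one\le Z_{11}\one+Z_{12}\one\le c\one .
\]
Thus $\|F^{-1}\|\le1+c$ and $\|F\|\le1/(1-c)$.

For a directed cycle, $P$ is a permutation matrix with zero diagonal.
Then \eqref{eq:system} gives $F=(I-cP)^{-1}$, and both norm bounds are attained.
\end{proof}

In particular $d=\one-M\one$, which recovers the known bounds $1-c\le d_u\le1$.

The choice of norm matters.
The bound of \cite{OOK} is printed with the subscript $1$, but its proof needs $Z$ to have norm at most $c$, which holds for row sums.
We compare with that reading, because no bound in terms of $c$ alone holds for column sums.
Indeed, let $I(u)=\{1\}$ for all $u$. Then
\begin{equation}\label{eq:star}
P=\one e_1^\top,\qquad F=I+\frac c{1-c}P,\qquad F^{-1}=I-cP,
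\end{equation}
and the column-sum condition number is at least $c^2n(n-1)$.

\subsection{Iteration with a graph-independent rate}
For a nonsymmetric system, a small condition number does not by itself bound the number of iterations.
The representation in Theorem~\ref{th:cond} does.
Consider the Richardson iteration with step $1-c^2$. Its error matrix is
\[
T=I-(1-c^2)F .
\]

\begin{theorem}\label{th:rate}
For every graph and every $k\ge0$,
\[
\|T^k\|\le\gamma_kc^k,\qquad\text{where }\gamma_k=\sqrt{2+\pi\kappa k}.
\]
Conversely, if $p$ is a polynomial of degree at most $k$ with $p(0)=1$, then the supremum of $\|p(F)\|$ over all graphs is at least $c^k$.
\end{theorem}

\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$.
Put $b(z)=(c-z)/(1-cz)$. By Theorem~\ref{th:cond},
\[
T=(c^2I-M)(I-M)^{-1}=c\,b(M/c).
\]
The series $b(z)^k=\sum_{i\ge0}a_iz^i$ has real coefficients and converges for $|z|<1/c$.
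Since $\|M/c\|\le1$, we have $\|T^k\|\le c^k\sum_i|a_i|$.

On the unit circle, $|b|=1$ and $|b'|=(1-c^2)/|1-cz|^2\le\kappa$.
Put $L=\kappa k$. Parseval's identity for $b^k$ and its derivative gives $\sum a_i^2=1$ and $\sum i^2a_i^2\le L^2$.
By the Cauchy--Schwarz inequality,
\[
\Bigl(\sum_{i\ge0}|a_i|\Bigr)^2\le\sum_{i\ge0}\Bigl(1+\frac{i^2}{L^2}\Bigr)a_i^2\cdot\sum_{i\ge0}\frac1{1+i^2/L^2}\le2\Bigl(1+\frac{\pi L}2\Bigr)=\gamma_k^2 .
\]

For the converse, the eigenvalues of $F$ on the directed $n$-cycle are
\[
\frac1{1-c\zeta}=\frac{1-c\,b(\zeta)}{1-c^2},\qquad\zeta^n=1 .
\]
The map $b$ takes the unit circle onto itself.
So, as $n$ varies, these eigenvalues are dense in the circle $\{(1-c/z)/(1-c^2):|z|=1\}$.
The polynomial $z^kp\bigl((1-c/z)/(1-c^2)\bigr)$ equals $c^k$ at $z=c$, so its modulus is at least $c^k$ somewhere on $|z|=1$.
It remains to note that $\|p(F)\|$ is at least the spectral radius of $p(F)$.
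\end{proof}

The two scalar facts in this proof are classical.
The first is the $\sqrt k$ bound on the coefficient sum of the powers of a smooth unimodular function \cite{Kahane}.
The second is Zarantonello's lemma, see \cite{Saad}.

\subsection{Fast approximate product with $F$}
Fix $\tau\in(0,1]$ and put $\tau_j=\tau\beta^{-j}$.
Let $H_0=I$. For $j\ge1$ let $Y_j=PH_{j-1}$, and obtain $H_j$ from $Y_j$ by setting to zero all entries that do not exceed $\tau_j$.
Finally, put
\[
R_j=Y_j-H_j,\qquad U_j=Y_j+H_j .
\]
The matrices $H_j$ are those of the backward push procedure \cite{And,SLING}, here with growing thresholds.

All these matrices are nonnegative.
By induction, the row sums of $Y_j$ and $H_j$ are at most $1$. Hence
\begin{equation}\label{eq:basic}
\|U_j\|\le2,\qquad\|R_j\|_{\max}\le\tau\beta^{-j},\qquad
\text{a row of $H_j$ has at most $\beta^j/\tau$ nonzeros.}
\end{equation}
In particular, they vanish after $\OO(\log(2/\tau))$ steps. Define
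\[
S_\tau(x)=\sum_{t\ge0}c^tH_tXH_t^\top,\qquad
\Phi(x)=\sum_{j\ge1}\sum_{l\ge0}c^{j+l}P^lU_jXR_j^\top(P^l)^\top .
\]

\begin{lemma}\label{lem:split}
We have $S(x)=S_\tau(x)+\frac12\bigl(\Phi(x)+\Phi(x)^\top\bigr)$ and $\|\Phi(x)\|_{\max}\le C\tau\|x\|$.
\end{lemma}

\begin{proof}
Since $P^{t-j}Y_j=P^{t-j+1}H_{j-1}$, the following sum telescopes:
\[
\sum_{j=1}^tP^{t-j}\bigl(Y_jXY_j^\top-H_jXH_j^\top\bigr)(P^{t-j})^\top=P^tX(P^t)^\top-H_tXH_t^\top .
\]
The expression in the large brackets equals $\frac12(U_jXR_j^\top+R_jXU_j^\top)$.
Multiply by $c^t$, sum over $t$, and put $l=t-j$. This proves the identity.
By \eqref{eq:basic}, $\|U_jXR_j^\top\|_{\max}\le2\|x\|\tau\beta^{-j}$, so
\[
\|\Phi(x)\|_{\max}\le2\tau\|x\|\sum_{j\ge1}\beta^j\sum_{l\ge0}c^l=C\tau\|x\|.\qedhere
\]
\end{proof}

Dropping $\Phi$ gives a deterministic product. To allow a larger $\tau$, we sample the diagonal of $\Phi$.
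Each term of $\Phi$ couples a column of $U_j$ only with the same column of $R_j$.
So one column at a time is enough, provided that the sampling starts from that column and finds the output coordinate by itself.

For this purpose we use weights $q_v>0$ with
\begin{equation}\label{eq:weights}
1+c\sum_uq_uP_{uv}\le q_v\quad\text{for all }v,\qquad\sum_vq_v\le\frac{2n}{1-c}.
\end{equation}
Take the truncated PageRank vector $q^\top=2\sum_{t<L}c^t\one^\top P^t$, where $L$ is the least integer with $c^Ln\le1/2$.
The second condition in \eqref{eq:weights} is clear.
The first holds because the entries of $\one^\top P^L$ are at most $n$, so that
\[
cq^\top P=q^\top-2\cdot\one^\top+2c^L\one^\top P^L\le q^\top-\one^\top .
\]

A \emph{trial from $v$} consists of two walks.
\begin{enumerate}
\item The first walk starts at $v$. At a vertex $z$ it halts with probability $1/q_z$ and moves to $z'$ with probability $cq_{z'}P_{z'z}/q_z$.
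With the remaining probability, which is nonnegative by \eqref{eq:weights}, the trial is abandoned.
\item If the first walk halts at $u$ after $l$ moves, the second walk makes $l$ steps from $u$, each to a uniformly random in-neighbour.
If a step is impossible, the trial is abandoned.
Otherwise the walk ends at some $v'$, and the trial returns $(u,v')$.
\end{enumerate}
The ratios of weights cancel along a path. Hence
\begin{align}
\Pr[\text{the first walk is at $u$ after $l$ moves}]&=c^l(P^l)_{uv}\,q_u/q_v,\label{eq:visit}\\
\Pr[\text{the trial returns }(u,v')]&=\frac1{q_v}\sum_{l\ge0}c^l(P^l)_{uv}(P^l)_{uv'}.\label{eq:trial}
\end{align}
The weights and the alias tables for the first walk are computed once, in $\OO(m\log n)$ time and $\OO(m)$ memory.
After that, each step of a trial costs $\OO(1)$.

\begin{algorithm}[ht]
\KwData{Vector $x$, threshold $\tau\in(0,1]$, sampling rate $N\ge0$.}
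\KwResult{Approximation $y$ to $Fx$.}
$y\gets x$\;
\For{$w=1,\dots,n$}{
 $h\gets e_w$, $j\gets0$\;
 \While{$h\ne0$}{
  $j\gets j+1$, $g\gets Ph$\;
  $h\gets g$ with all entries $\le\tau\beta^{-j}$ set to zero, $r\gets g-h$\;
  add $c^jx_wh_u^2$ to $y_u$ for every $u$ with $h_u\ne0$\;
  \If{$N>0$}{
   \ForEach{$v$ with $g_v\ne0$}{
    $\lambda\gets N\beta^jq_v(g_v+h_v)$\;
    make $\lceil\lambda\rceil$ independent attempts, each of which runs a trial from $v$ with probability $\lambda/\lceil\lambda\rceil$\;
    for every returned pair $(u,v')$, add $\beta^jx_wr_{v'}/N$ to $y_u$\;
   }
  }
 }
}
\caption{Approximate product with $F$}\label{alg:matvec}
\end{algorithm}

\begin{theorem}\label{th:matvec}
Let $\eta>0$. With suitable $\tau$ and $N$, which do not depend on $x$, Algorithm~\ref{alg:matvec} uses $\OO(m)$ memory and returns $y$ with $\|y-Fx\|\le\eta\|x\|$
\begin{enumerate}
\item[(i)] deterministically, in time $\OO(m+m/\eta)$;
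\item[(ii)] with probability at least $1-\delta$, in expected time $\OO\bigl(m+m^{2/3}(n\Lambda)^{1/3}\eta^{-2/3}\bigr)$, once the weights and alias tables are prepared.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The sparse part.}
The vectors $g,h,r$ are the $w$-th columns of $Y_j,H_j,R_j$.
Keep them in reusable arrays of length $n$, together with lists of their nonzero positions.
A nonzero $h_v$ then costs $\OO(1+\mathrm{outdeg}(v))$ in the next product.
By \eqref{eq:basic}, the work outside the sampling, and also the total number of nonzeros in all $Y_j$, is
\begin{equation}\label{eq:sweep}
\OO\Bigl(\sum_{j\ge0}\sum_v\bigl(1+\mathrm{outdeg}(v)\bigr)\frac{\beta^j}\tau\Bigr)=\OO(m/\tau).
\end{equation}
For $N=0$ the output is the diagonal of $S_\tau(x)$, and by Lemma~\ref{lem:split} its error is at most $C\tau\|x\|$.
The choice $\tau=\min\{1,\eta/C\}$ proves (i).

For (ii) take
\[
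\tau=\min\Bigl\{1,\Bigl(\frac{m\eta^2}{n\Lambda}\Bigr)^{1/3}\Bigr\},
\]
so that the claimed time is $\OO(m/\tau)$.
If $C\tau\le\eta$, then $N=0$ suffices. Otherwise put $N=3C\tau^2\Lambda/\eta^2$.
We may assume $x\ne0$.

\emph{The mean.}
The expected number of trials for a triple $(w,j,v)$ is $\lambda_{wjv}=N\beta^jq_v(U_j)_{vw}$.
Fix $u$. By \eqref{eq:trial}, the trials add to $y_u$ a total whose mean is
\[
\sum_{w,j,v}\frac{\lambda_{wjv}}{q_v}\sum_{l,v'}c^l(P^l)_{uv}(P^l)_{uv'}\frac{\beta^jx_w(R_j)_{v'w}}N=\Phi(x)_{uu}.
\]
So $\mathbb E\,y_u=(Fx)_u$ by Lemma~\ref{lem:split}.

\emph{The deviation.}
The list of attempts is deterministic, and their contributions to $y_u$ are independent.
By \eqref{eq:basic}, each contribution has modulus at most $B=\tau\|x\|/N$.
When nonzero, it has the sign of the corresponding $x_w$, so it also differs from its mean by at most $B$.
By \eqref{eq:trial}, the expected number of trials that return a pair with first component $u$ is at most
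\[
N\sum_{j\ge1}\beta^j\sum_{l\ge0}c^l\sum_v(P^l)_{uv}\sum_w(U_j)_{vw}\le CN .
\]
Hence the variances sum to at most $CNB^2$.
Bernstein's inequality and $\eta<C\tau$ give
\[
\Pr\bigl[|y_u-(Fx)_u|>\eta\|x\|\bigr]
\le2\exp\Bigl(-\frac{N\eta^2}{2C\tau^2+\frac23\tau\eta}\Bigr)
\le2\exp\Bigl(-\frac{N\eta^2}{3C\tau^2}\Bigr)=\frac\delta n .
\]
A union bound over $u$ proves the error estimate.

\emph{The cost of sampling.}
Rounding $\lambda$ up adds at most one attempt for each nonzero of some $Y_j$, which \eqref{eq:sweep} covers.
The cost of a trial is proportional to the number of positions taken by its first walk, the start included.
We have $\sum_{w,j}\lambda_{wjv}\le2N\beta q_v/(1-\beta)$.
By \eqref{eq:visit} and \eqref{eq:weights}, the expected number of positions in all trials is at most
\[
\frac{2N\beta}{1-\beta}\sum_{l\ge0}c^l\sum_uq_u\sum_v(P^l)_{uv}\le CN\sum_uq_u=\OO(nN).
\]
Finally, $\tau^3\le m\eta^2/(n\Lambda)$ implies $nN=\OO(m/\tau)$.
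\end{proof}

\subsection{The complete algorithm}
The early iterations need only rough products, so we let the tolerance decrease geometrically.
Put $\Gamma=\sum_{k\ge0}\gamma_k\beta^k$. This number is finite, is at least $1$, and depends only on $c$.

\begin{algorithm}[ht]
\KwData{Accuracy $\eps$ and, in the randomized version, failure probability $\delta$.}
\KwResult{Approximation $x^{(K)}$ to $d$.}
$K\gets$ the least integer with $2\Gamma\beta^K\le\eps$, and $x^{(0)}\gets\one$\;
\For{$k=0,\dots,K-1$}{
 compute $y^{(k)}\approx Fx^{(k)}$ as in Theorem~\ref{th:matvec}, with tolerance $\eta_k=\beta^{k+1}/(3\Gamma)$ and, in the randomized version, failure probability $\delta_k=2^{k-K}\delta$\;
 $x^{(k+1)}\gets x^{(k)}+(1-c^2)(\one-y^{(k)})$\;
}
\caption{Estimation of the diagonal}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{th:main}
For fixed $c\in(0,1)$ and every directed graph, Algorithm~\ref{alg:main} uses $\OO(m)$ memory and returns $x$ with $\|x-d\|\le\eps$
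\begin{enumerate}
\item[(i)] deterministically, in time $\OO(m/\eps)$;
\item[(ii)] with probability at least $1-\delta$, in expected time
\[
\OO\Bigl(m\log n+m^{2/3}\bigl(n\log(n/\delta)\bigr)^{1/3}\eps^{-2/3}\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Accuracy.}
Let $\xi^{(k)}=y^{(k)}-Fx^{(k)}$.
In case (i), $\|\xi^{(k)}\|\le\eta_k\|x^{(k)}\|$ for all $k$.
In case (ii), each product uses fresh randomness, so this holds for all $k$ with probability at least $1-\sum_k\delta_k\ge1-\delta$.
Assume that it holds. Since $Fd=\one$,
\[
x^{(k)}-d=T^k(\one-d)-(1-c^2)\sum_{i<k}T^{k-1-i}\xi^{(i)} .
\]
We show by induction that $\|x^{(k)}-d\|\le2\Gamma\beta^k$.
If this is true for all $i<k$, then $\|x^{(i)}\|\le1+2\Gamma\le3\Gamma$, and so $\|\xi^{(i)}\|\le\beta^{i+1}$.
Also $\|\one-d\|\le1$. Theorem~\ref{th:rate} gives
\[
\|x^{(k)}-d\|\le\gamma_kc^k+\sum_{i<k}\gamma_{k-1-i}\,c^{k-1-i}\beta^{i+1}
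=\beta^k\sum_{j=0}^{k}\gamma_j\beta^j\le2\Gamma\beta^k .
\]
For $k=K$ this is at most $\eps$.

\emph{Time.}
By minimality of $K$, we have $\beta^{-K}=\OO(1/\eps)$ and $1/\eta_k=\OO(\beta^{K-k}/\eps)$.
Also $\eta_k<1$. In case (i) the costs $\OO(m/\eta_k)$ form a geometric series with sum $\OO(m/\eps)$.

In case (ii), $\ln(2n/\delta_k)\le(K-k+1)\Lambda$.
With the preparation of the weights included, the expected time is
\[
\OO\Bigl(m\log n+mK+m^{2/3}(n\Lambda)^{1/3}\eps^{-2/3}\sum_{i\ge1}(i+1)^{1/3}\beta^{2i/3}\Bigr).
\]
The series converges, so it remains to absorb $mK=\OO(m\log(2/\eps))$.
If $\eps\ge1/n$, this is $\OO(m\log n)$.
If $\eps<1/n$, then $m\le2n^2$ gives $m^{2/3}n^{1/3}\eps^{-2/3}\ge m(2\eps)^{-1/3}$, and the last term absorbs it.

Only the current iterate is kept between products, so the memory is $\OO(m)$.
\end{proof}

\subsection{Queries}
Compute $x$ by Theorem~\ref{th:main} with accuracy $(1-c)\eps/2$.
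Then $\|x\|\le2$, and $\|S(x)-S\|_{\max}\le\eps/2$ by \eqref{eq:stable}.
A single-source query with error $\eps$ takes $\OO(m\log(2/\eps))$ time by Horner's rule on the truncated series \eqref{eq:series}, as in \cite{MKK}.
For single pairs we store the matrices of Lemma~\ref{lem:split}.

\begin{theorem}\label{th:query}
For every directed graph there are the following indices for $s(a,b)$ with additive error $\eps$.
\begin{enumerate}
\item[(i)] A deterministic index of size $\OO(n/\eps)$, built in time $\OO(m/\eps)$, with query time $\OO(1/\eps)$.
\item[(ii)] A randomized index of size $\OO(m\eps^{-2/3})$, built in expected time $\OO(m\log n+m\Lambda^{1/3}\eps^{-2/3})$, with expected query time $\OO(\eps^{-2/3}\log(1/\delta))$.
The construction succeeds with probability at least $1-\delta$. If it does, each answer is accurate with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

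\begin{proof}
Run the sparse part of Algorithm~\ref{alg:matvec} once.
For each vertex $a$, store $x_a$ and the list of triples $(w,j,(H_j)_{aw})$ with nonzero last component.
The lists come out sorted by $(w,j)$ and have length $\OO(1/\tau)$ by \eqref{eq:basic}.
Merging two of them gives $S_\tau(x)_{ab}$ in time $\OO(1/\tau)$.
With $\tau=\min\{1,\eps/(4C)\}$, Lemma~\ref{lem:split} and \eqref{eq:sweep} prove (i).

For (ii) take $\tau=\eps^{2/3}$.
At each vertex $v$, also store $I(v)$, alias tables for the $v$-th rows of the matrices $U_j/2$, and a dictionary of the nonzeros in the $v$-th rows of the $R_j$.
A static dictionary needs linear space and linear expected construction time, and has constant lookup time \cite{FKS}.
By \eqref{eq:sweep}, all this takes $\OO(m/\tau)$ space and expected time.

To sample $\Phi(x)_{ab}$, draw $j\ge1$ with probability $(1-\beta)\beta^{j-1}$ and, independently, $l\ge0$ with probability $(1-c)c^l$.
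Walk $l$ steps along random in-neighbours from $a$ to $v$, and independently from $b$ to $v'$.
Draw $w$ with probability $(U_j)_{vw}/2$, and output $C\beta^jx_w(R_j)_{v'w}$.
Output $0$ if a step is impossible or no $w$ is drawn.

Multiplying the probabilities shows that the mean is $\Phi(x)_{ab}$.
A sample has modulus at most $2C\tau$ and costs $\OO(1)$ in expectation.
By Hoeffding's inequality, $\OO(\tau^2\eps^{-2}\log(1/\delta))$ samples determine both $\Phi(x)_{ab}$ and $\Phi(x)_{ba}$ within $\eps/2$ with probability at least $1-\delta$.
Lemma~\ref{lem:split} then gives $S(x)_{ab}$ within $\eps/2$.
The query time follows from $\tau^2\eps^{-2}=1/\tau=\eps^{-2/3}$.
\end{proof}

Both query exponents are optimal in the following model.
Call an index \emph{local} if it consists of one table of bits for each vertex $v$, determined by $n$, $\eps$, a shared random string, and the labelled subgraph induced by the vertices from which $v$ is reachable.
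The tables may have any size and are padded with zeros.
The query procedure knows $a$, $b$, $n$, $\eps$ and the random string, and learns about the graph only by reading bits of the tables.

If $x$ is computed by Theorem~\ref{th:main}(i), both indices of Theorem~\ref{th:query} are local.
Rounding their stored reals to multiples of $\eps^2$ changes $S_\tau(x)_{ab}$ and the mean of a sample by $\OO(\eps)$.
So, after rescaling $\eps$, it suffices to have $\OO(\log(n/\eps))$ bits in a cell.

\begin{theorem}\label{th:lower}
Let $\eps$ be sufficiently small, and consider a local index for all directed graphs with additive error $\eps$.
If it is deterministic, some query on some graph reads $\Omega(1/\eps)$ bits.
If each answer is accurate with probability at least $3/4$, some query on some graph reads $\Omega(\eps^{-2/3})$ bits in expectation.
In both cases the graph has size $\OO(1/\eps)$.
\end{theorem}

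\begin{proof}
Take two vertices $a,b$ and $2L$ vertices $(i,0),(i,1)$, $1\le i\le L$, that have no in-neighbours.
For $\sigma,\rho\in\{0,1\}^L$, put $I(a)=\{(i,\sigma_i):i\le L\}$ and $I(b)=\{(i,\rho_i):i\le L\}$.
If $\sigma$ and $\rho$ are at Hamming distance $D$, then
\[
s(a,b)=c(L-D)/L^2 .
\]
A player who knows $\sigma$ can build the table of $a$, and a player who knows $\rho$ can build the table of $b$.
Both can build all other tables.
So the two players can simulate the query while exchanging at most one bit for each bit read.

In the deterministic case, take the largest $L$ with $\eps<c/(8L)$.
By the Gilbert--Varshamov bound, there is a code of $2^{\Omega(L)}$ words with pairwise distances at least $L/4$.
For two words of this code, the answer decides whether they are equal.
This needs $\Omega(L)$ bits, since different inputs $(\sigma,\sigma)$ must give different transcripts.

In the randomized case, take the largest $L$ with $\eps<cL^{-3/2}$.
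An accurate answer distinguishes $D\le L/2-\sqrt L$ from $D\ge L/2+\sqrt L$.
Chakrabarti and Regev \cite{CR} proved that any public-coin protocol for this task with error at most $1/3$ exchanges $\Omega(L)$ bits.
If every query reads at most $Q$ bits in expectation, stop the simulation after $12Q$ bits.
By Markov's inequality the error is at most $1/4+1/12=1/3$, so $Q=\Omega(L)$.
\end{proof}

\section{Comparison with earlier methods}
Table~\ref{tab:diag} lists worst-case bounds for the diagonal on general graphs, and Table~\ref{tab:pair} lists them for single-pair queries.
Constants depending on $c$ are omitted.

\begin{table}[ht]
\centering
\caption{Computing all of $d$ with additive error $\eps$}\label{tab:diag}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Deterministic & Time & Memory\\
\hline
\cite{Liz} & yes & $nm\log(1/\eps)$ & $n^2$\\
\cite{SLING} & no & $n\Lambda\eps^{-2}$ & $m$\\
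Theorem~\ref{th:main}(i) & yes & $m\eps^{-1}$ & $m$\\
Theorem~\ref{th:main}(ii) & no & $m\log n+m^{2/3}(n\Lambda)^{1/3}\eps^{-2/3}$ & $m$\\
\hline
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{Single-pair queries with additive error $\eps$}\label{tab:pair}
\begin{tabular}{|l|c|c|c|c|}
\hline
Method & Deterministic & Query & Precomputation & Size\\
\hline
\cite{SLING} & no & $\eps^{-1}$ & $m\eps^{-1}+n\Lambda\eps^{-2}$ & $n\eps^{-1}$\\
Theorem~\ref{th:query}(i) & yes & $\eps^{-1}$ & $m\eps^{-1}$ & $n\eps^{-1}$\\
Theorem~\ref{th:query}(ii) & no & $\eps^{-2/3}\log(1/\delta)$ & $m\log n+m\Lambda^{1/3}\eps^{-2/3}$ & $m\eps^{-2/3}$\\
\hline
\end{tabular}
\end{table}

For $c=0.6$, Theorem~\ref{th:cond} lowers the condition number bound of \cite{OOK} from $20$ to $4$.
The cost of a product is estimated there by counting nonzeros in powers of $W$.
For maximum degree $\Delta$, this count is of order $n\eps^{-\ln\Delta/\ln(1/c)}$, which is about $n\eps^{-4.5}$ for $\Delta=10$ and $c=0.6$.
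A small average degree is not enough: on the graph \eqref{eq:star}, which has $n$ edges, the intermediate matrix $W^\top W$ is already full.
Our bounds need no assumption on the degrees.

Maehara, Kusumoto and Kawarabayashi \cite{MKK} introduced the system \eqref{eq:system} and solved it by Gauss--Seidel sweeps with sampled coefficients.
Their convergence argument needs diagonal dominance, which can fail \cite[Appendix~A]{SLING}.
Theorem~\ref{th:rate} supplies an iteration that converges on all graphs.

The closest work is the SLING index \cite{SLING}.
The index in Theorem~\ref{th:query}(i) is essentially SLING, with the sampling stage replaced by Theorem~\ref{th:main}(i).
This removes both the failure probability and the term $n\Lambda\eps^{-2}$.
The later methods PRSim \cite{PRSim} and ExactSim \cite{ExactSim} avoid estimating all of $d$ and sample anew for each source.
ExactSim spends $\OO(m\log(1/\eps)+\eps^{-2}\log n)$ on a source, and after our precomputation only the first term remains.

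The gains have limits.
Theorem~\ref{th:main}(ii) improves on direct sampling only when $n\Lambda\eps^{-2}$ is large compared with $m\log n$, that is, when sampling does not already take nearly linear time.
The index of Theorem~\ref{th:query}(ii) is larger than SLING when $m/n$ exceeds $\eps^{-1/3}$.
For $\eps$ below a sufficiently high power of $1/n$, the full iteration \cite{Liz} has the best time bound, at the price of quadratic memory.

The idea of correcting a push procedure by sampling its residuals comes from bidirectional estimators of transition probabilities \cite{BL}.
The balance that leads to the exponent $2/3$ is known for one effective resistance \cite{CWW} and for one linear functional of the solution of certain diagonally dominant systems \cite{KWY}.
Here all $n$ unknowns are needed, and the matrix of the system is implicit and quadratic in the transition probabilities.
Lemma~\ref{lem:split} and the two-walk trial carry the balance over to this setting in linear memory.

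\section{Conclusions and open questions}
The system for the SimRank diagonal has worst-case row-sum condition number exactly $(1+c)/(1-c)$.
For fixed $c$ it can be solved on any directed graph in linear memory, with exponent $1$ in $1/\eps$ deterministically and $2/3$ with randomization.
Theorem~\ref{th:lower} shows that these exponents are optimal for queries to local indices.
It does not bound the total time needed to compute $d$, and whether that time can be reduced further is open.
We have not optimized the dependence on $1-c$ or tested the algorithms numerically.

\end{document}
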